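# LOWER COMPLEXITY BOUNDS FOR SEQUENTIAL AND PARALLEL PROJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding an $\varepsilon$-approximate common point of convex sets in $\mathbb R^d$ that meet in the unit ball. A call may minimize any finite convex function over one set, so projections are a special case. Let $d$ be large and $\varepsilon\le d^{-2}$. For two sets, every deterministic algorithm needs order $d\ln(1/\varepsilon)$ calls, and this is sharp. If it may make $m$ adaptive calls to one set before turning to the other, it must still alternate order $d\ln(1/\varepsilon)/\ln(2m)$ times, provided $\ln(2m)$ is at most a small multiple of $d$. For $M\le d/8$ sets it needs order $Md\ln(1/\varepsilon)/\ln M$ calls. Randomized algorithms need order $d\ln(1/\varepsilon)/\ln d$ metric projections once $\varepsilon$ is below a fixed negative power of $d$. Consequences are given for variational inequalities, parallel convex minimization, split feasibility and constrained linear equations.

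*2020 Mathematics Subject Classification.* 90C25, 90C60, 47J25, 47H09.

*Key words and phrases.* Projection, convex feasibility, split feasibility, variational inequality, oracle complexity, parallel algorithm.

## 1. Introduction

For $i=1,\dots,M$, where $M\ge2$, let $A_i:\mathcal H\to\mathcal H_i$ be a bounded linear operator between real Hilbert spaces, and let $C_i\subseteq\mathcal H_i$ be closed and convex. We consider the problem of finding $x$ such that

$$A_ix\in C_i,\qquad i=1,\dots,M. \tag{1.1}$$

A solution is assumed to exist within distance $R$ of a given anchor $u$. Accuracy is measured by

$$\operatorname{res}(x)=\frac1M\sum_{i=1}^M\operatorname{dist}(A_ix,C_i).$$

If every $A_i$ is the identity, (1.1) is the convex feasibility problem. If $M=2$ and $A_1=I$, it is the split feasibility problem of Censor and Elfving [8].

A related problem asks for a point

$$x\in \operatorname{Fix}(S)\cap\Omega(B;C), \tag{1.2}$$

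where $S:C\to C$ is nonexpansive and $\Omega(B;C)$ is the solution set of the variational inequality for an inverse strongly monotone operator $B$ on $C$. Wang and Xu [17] showed that, for suitable parameters, the iteration

$$x_{n+1}=S[\alpha_nu+(1-\alpha_n)P_C(x_n-\lambda_nBx_n)]$$

converges in norm to the solution nearest $u$. They deduced anchored versions of Byrne's CQ algorithm [7]. All these methods treat one constraint at a time and switch constantly between constraints. This raises the question of how many switches are necessary, and whether better subproblems, inner loops or parallel processors could replace most of them.

In $\mathbb R^d$, the center of gravity method needs $O(d\ln(R/\varepsilon))$ steps. This is optimal for algorithms that see only local information, such as subgradients [15, 4]. Those lower bounds do not cover projections, which use the whole set: a problem with one constraint is solved by one projection.

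Woodworth and Srebro [18] proved lower bounds for proximal oracles, and Arjevani and Shamir [1] for the communication rounds of a structured class of methods. Their instances have dimension at least the number of rounds, as do the recent high-dimensional first-order instances in [12]. They therefore do not describe the regime of linear convergence.

For $m$ simultaneous first-order calls per round, Nemirovski [14] proved a lower bound of order $(d/\ln(2md))^{1/3}\ln(1/\varepsilon)$. Bubeck, Jiang, Lee, Li and Sidford [6] reached order $d^{1/2}$, up to logarithms, also for randomized algorithms.

We prove bounds that are linear or nearly linear in $d$ for much stronger oracles. A *pass* consists of up to $m$ adaptive convex minimizations involving at most half of the sets. For convex feasibility in large dimension $d$, the results are as follows.

| Algorithm | Quantity counted | Order of the lower bound | Conditions |
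|---|---|---|---|
| deterministic, two sets | calls | $d\ln(R/\varepsilon)$ | $\varepsilon\le Rd^{-2}$ |
| deterministic, two sets | passes | $d\ln(R/\varepsilon)/\ln(2m)$ | $\varepsilon\le Rd^{-2}$, $\ln(2m)\le cd$ |
| deterministic, $M$ sets | calls | $Md\ln(R/\varepsilon)/\ln M$ | $\varepsilon\le Rd^{-2}$, $M\le d/8$ |
| randomized, two sets | metric projections | $d\ln(R/\varepsilon)/\ln d$ | $\varepsilon\le Rd^{-\gamma}$ |

Here $c$ and $\gamma$ are absolute constants. Each bound is sharp up to the logarithm in its denominator. The second also raises the exponent of $d$ in Nemirovski's problem to $1$, for deterministic algorithms at high accuracy. The deterministic bounds all follow from Theorem 3.2, which applies to (1.1) in Hilbert spaces.

The main construction moves a common point and a system of separating functionals along the same directions, and reuses these directions at smaller and smaller scales. Several ingredients come from earlier work:

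- Nested scales go back to [15].
- Hiding a set behind a ball is related to [2] and to the wall function of [6].
- Waiting until half of the components have been called is from [18].
- The choice of directions adapts the discrepancy methods of [13, 11].
- The random matrix argument is in the spirit of [5, 16].

Section 2 contains the model and the tools, Section 3 the main theorems, and Section 4 their applications.

## 2. Preliminaries and notation

We write $P_C$ for the metric projection onto $C$ and $\mathbb B(p,s)$ for the closed ball with center $p$ and radius $s$. The letters $c$ and $d_0$ denote positive absolute constants that may change between statements. No constant has been optimized.

**Definition 2.1.** An algorithm knows the operators $A_i$, the anchor $u$ and the radius $R$. It learns about the sets only through calls.

(i) A *call* specifies an index $i$ and a continuous convex function $\varphi:\mathcal H_i\to\mathbb R$. The answer is a minimizer of $\varphi$ over $C_i$. If there are several, any one may be returned.

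(ii) An *$m$-pass* is a sequence of at most $m$ calls addressed to at most $M/2$ different sets. Each call may depend on all earlier answers, including those in the same pass.

All other computation is free, and no linear span condition is imposed.

For two sets, a round of $m$ simultaneous calls can be carried out in two $m$-passes.

**Assumption 2.2.** There are a $k$-dimensional subspace $E\subseteq\mathcal H$ and a number $\sigma>0$ such that, for each $i$, every $y\in E$ can be written as $y=A_i^*e$ with $\|e\|\le\|y\|/\sigma$.

For convex feasibility in $\mathbb R^d$ this holds with $k=d$ and $\sigma=1$.

The first lemma answers a call by committing to only one point and one half-space.

**Lemma 2.3.** *Let $E$ be a Euclidean space, $X\subseteq E$ closed and convex, and $Y\subseteq E$ finite, possibly empty. Let $p\in X$, $s>0$, and let $\varphi:E\to\mathbb R$ be convex. There are $x\in X\cap\mathbb B(p,s)$ and $\xi\in\operatorname{conv}(Y\cup\{x\})$ such that $\xi$ minimizes $\varphi$ over $\overline{\operatorname{conv}}(Y\cup X')$, where*

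$$X'=\{z\in X:\langle x-p,z-p\rangle\le s^2\}.$$

*Proof.* Put $K=X\cap\mathbb B(p,s)$, and let $\xi$ minimize $\varphi$ over the compact set $\operatorname{conv}(Y\cup K)$. Choose $g\in\partial\varphi(\xi)$ with $\langle g,z-\xi\rangle\ge0$ on this set.

If $\xi\in\operatorname{conv}Y$, let $x$ be any minimizer of $\langle g,\cdot\rangle$ over $K$. Otherwise $\xi$ is a convex combination of points of $Y$ and one point $x\in K$ with positive coefficient. Then $\langle g,x-\xi\rangle=0$, so $x$ again minimizes $\langle g,\cdot\rangle$ over $K$.

Since $p\in X$ is interior to the ball, there is a multiplier $\mu\ge0$ with $\mu(\|x-p\|-s)=0$ and $\langle g+\mu(x-p),z-x\rangle\ge0$ for $z\in X$. For $z\in X'$ we get

$$\langle g,z-\xi\rangle\ge\langle g,z-x\rangle\ge\mu\big(s^2-\langle x-p,z-p\rangle\big)\ge0.$$

As $x\in X'$, the subgradient inequality finishes the proof. □

**Lemma 2.4.** *Let $F$ be a subspace of dimension $N\ge1$ of a Euclidean space, and let $\lambda>0$. Suppose finitely many vectors $z_\tau$ and positive numbers $w_\tau,\theta_\tau$ satisfy $\|P_Fz_\tau\|\le1$ and $\sum_\tau e^{-N\theta_\tau^2/2}<1/4$. Then some unit vector $v\in F$ satisfies $|\langle z_\tau,v\rangle|\le\theta_\tau$ for all $\tau$, and*

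$$\sum_\tau w_\tau\big(2\cosh(\lambda\langle z_\tau,v\rangle)-1\big)\le e^{2\lambda^2/N}\sum_\tau w_\tau.$$

*Proof.* Take $v$ uniformly on the unit sphere of $F$. The standard estimate $\mathbb E e^{t\langle z_\tau,v\rangle}\le e^{t^2/(2N)}$ shows that the first requirement fails with probability less than $1/2$.

Put $b=e^{\lambda^2/(2N)}$. The variable $\sum w_\tau(2\cosh(\lambda\langle z_\tau,v\rangle)-2)$ is nonnegative and has mean at most $2(b-1)\sum w_\tau$. It is therefore at most $4(b-1)\sum w_\tau$ with probability at least $1/2$. Finally, $1+4(b-1)\le b^4$. □

The next two lemmas are needed only for randomized algorithms.

**Lemma 2.5.** *There is an absolute constant $\gamma_0\ge1$ with the following property. Let $0<\mu\le1/2$, and let $H,K$ be commuting symmetric matrices with spectra in $[\mu,2]$. There is a smooth function $\psi_{H,K}$, supported in the unit ball, such that*

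$$H+\nabla^2\psi_{H,K}\succeq\tfrac\mu2I,\qquad \psi_{H,K}(x)=\tfrac12\langle(K-H)x,x\rangle\quad\text{for }\|x\|\le\mu^{\gamma_0}.$$

*If $H=I$ and $K=\Pi+\mu I$ for an orthogonal projector $\Pi$, then $\psi_{H,K}(x)$ depends only on $\mu$, $\|x\|$ and $\|\Pi x\|$.*

*Proof.* Fix a smooth $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $\eta\le1/2$ be a small positive absolute constant. Choose $J=O(\ln(1/\mu))$, depending only on $\mu$, so that $H_j=H^{1-j/J}K^{j/J}$ satisfies $\|H_j^{-1}H_{j+1}-I\|\le\eta$. Put $N_j(x)=16^j\langle H_jx,x\rangle/\mu$ and

$$\psi_{H,K}(x)=\frac12\sum_{j=0}^{J-1}\chi(N_j(x))\,\langle(H_{j+1}-H_j)x,x\rangle.$$

Since $N_{j+1}\ge8N_j$, near any point there is an index $j$ such that all earlier cutoffs equal $1$ and all later ones vanish. There $H+\nabla^2\psi_{H,K}$ equals $H_j$ plus the Hessian of the $j$th term. The substitution $x\mapsto4^j\mu^{-1/2}H_j^{1/2}x$ shows that this Hessian lies between $\pm O(\eta)H_j$. This gives the Hessian bound for small $\eta$.

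All cutoffs vanish for $\|x\|\ge1$, and all equal $1$ for $\|x\|\le\sqrt\mu\,4^{-J}$. The last assertion is read off from the formula. □

**Lemma 2.6** ([9]). *Let $k\ge q+1\ge2$. The condition number of a $k\times(k+q)$ matrix with independent standard normal entries exceeds $k^2$ with probability at most $(7/k)^{q+1}$.*

This follows by taking $x=k$ in the bound of [9], which says that for $x\ge q+1$ the condition number exceeds $x(k+q)/(q+1)$ with probability at most $(6.414/x)^{q+1}$.

## 3. Algorithms and their complexity

We first construct sets that have a common point, although the answers received by the algorithm remain separated.

**Lemma 3.1.** *Let $m,h\ge1$ be integers, $L=\ln(mM)$, and let $E$ be a Euclidean space of dimension $k\ge\max\{8M,10^6hL\}$. Consider a deterministic algorithm making $m$-passes on $M$ subsets of $E$. There are compact convex sets $D_1,\dots,D_M$ meeting in $\mathbb B(0,R)$, valid answers to all calls, and vectors $y^1,\dots,y^M\in\mathbb B(0,R)$ with sum zero, such that*

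$$\langle y^i,\xi\rangle\le-\frac{R^2}{8h}\,16^{-n/h} \tag{3.1}$$

*whenever $\xi$ answers a call to $D_i$ in one of the first $n$ passes.*

*Proof.* The sets are built while the algorithm runs.

STEP 1. *The walks.*

Epoch $\beta=0,1,\dots$ consists of the times $2h\beta<t\le2h(\beta+1)$. Its step length is $a_\beta=4^{-\beta}R/(2\sqrt h)$. We shall choose unit vectors $v_t$ and coefficients $\omega_t^i\in[-1,1]$. For $t$ in epoch $\beta$, set

$$y_t^i=y_{t-1}^i+a_\beta\omega_t^iv_t,\qquad y_0^i=0,\qquad 0\le i\le M.$$

We always take $\omega^0_t=1$ and write $p_t=y_t^0$.

Pass $n$ is answered at time $t=2n-1$, after $v_t$ has been chosen. When set $i$ is called in this pass, put $\omega_t^i=-1$. When the pass ends, give the remaining coefficients a common value in $[0,1]$ so that $\sum_{i=1}^M\omega_t^i=0$. This is possible because at most $M/2$ sets were called. Then put $\omega_{t+1}^i=-\omega_t^i$ for $1\le i\le M$.

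The vectors $v_t$ of epoch $\beta$ will be orthogonal to each other and to all $y^i_{2h\beta}$. Hence the walks converge, and

$$\sum_{i=1}^My_t^i=0,\qquad \|y_t^i\|\le\sqrt{2h}\sum_{\beta\ge0}a_\beta\le R.$$

Moreover, $\langle y_t^i,p_t\rangle=\langle y_{t-1}^i,p_{t-1}\rangle+a_\beta^2\omega_t^i$. For $i\ge1$ this inner product therefore vanishes at even times, and

$$\langle y_t^i,p_t\rangle=-a_\beta^2\quad\text{if set $i$ is called at time $t$.} \tag{3.2}$$

STEP 2. *The answers.*

For each $i\ge1$ keep a finite set $Y_i$, initially empty, and a polyhedron $X_i$, initially $E$. Suppose that the call $(i,\varphi)$ is made at time $t$ in epoch $\beta$. Put $s=a_\beta/2$.

First intersect $X_i$ with $\{z:\langle y_t^i,z-p_t\rangle\le s^2\}$. Then apply Lemma 2.3 to $X_i,Y_i,p_t,s,\varphi$. Return $\xi$, add $x$ to $Y_i$, and replace $X_i$ by $X'$. Finally, record three *tests*:

$$(y_t^i,0,t),\qquad(x-p_t,0,t),\qquad(x,i,t).$$

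We shall choose the directions so that every test $(z,l,t)$ recorded in epoch $\beta$ satisfies

$$\langle z,y_j^l-y_t^l\rangle\le a_\beta^2/4\qquad\text{for all }j\ge t. \tag{3.3}$$

The tests with $l=0$ say that the current and all later points $p_j$ lie in $X_i$. Thus (3.3), up to the current time, justifies each use of Lemma 2.3.

STEP 3. *Removing the large components of old tests.*

Fix an epoch $\beta$. For $1\le q\le\beta$, let $t_q=2h(\beta-q+1)$ be the last time of epoch $\beta-q$. Let $Z$ be spanned by the vectors $y^i_{2h\beta}$ and

$$y^i_{t_q}-y^i_{t_q-b2^q},\qquad 0\le i\le M,\quad 1\le q\le\beta,\quad 1\le b\le 2h\,2^{-q}.$$

For fixed $q$ these differences lie in the span of the $2h$ directions of epoch $\beta-q$. Consequently

$$\dim Z\le M+1+2h\sum_{q\ge1}\min\{1,(M+1)2^{-q}\}\le M+1+2h\big(\log_2(M+1)+2\big). \tag{3.4}$$

If $t_q-2h\le t\le t_q$, taking $b=\lfloor(t_q-t)/2^q\rfloor$ gives $\operatorname{dist}(y^i_{t_q}-y^i_t,Z)\le2^qa_{\beta-q}$. Telescoping over the intervening epochs, we obtain

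$$\operatorname{dist}(y^i_t,Z)\le\sum_{q'=1}^q2^{q'}a_{\beta-q'}\le2^{q+1}a_{\beta-q}.$$

Say that a test $\tau=(z,l,t)$ recorded in epoch $\beta-q$ has *age* $q\ge0$, and put

$$z_\tau=\frac{z}{3\cdot2^qa_{\beta-q}},\qquad\theta_\tau=\frac{q+1}{100}.$$

Each test vector $z$ is within $a_{\beta-q}/2$ of $0$ or of one of the points $y_t^i$. So $z_\tau$ is within distance $1$ of the span of $Z$ and the directions already chosen in epoch $\beta$. For age $0$ this holds because that span contains every $y_t^i$.

STEP 4. *The directions.*

During epoch $\beta$, the *score* of $\tau=(z,l,t)$ is

$$S_\tau=\sum\omega_j^l\langle z_\tau,v_j\rangle,$$

where the sum runs over the completed times $j>t$ of this epoch. Its *weight* is $w_\tau=e^{\lambda(S_\tau-\theta_\tau)}$, with $\lambda=200L$. We show by induction that the total weight stays at most $2h$ and that every score stays at most $2\theta_\tau$.

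To choose the next direction, let $F$ be the orthogonal complement of the following:

- the space $Z$ and the earlier directions of this epoch;
- the vectors $z_\tau$ for which $S_\tau\ge\theta_\tau$;
- for each $0\le l\le M$, the vector $\sum w_\tau z_\tau$, summed over the tests with second entry $l$.

Each test in the second group has weight at least $1$, so there are at most $2h$ of them. By (3.4),

$$\operatorname{codim}F\le2M+2+2h\big(\log_2(M+1)+4\big)\le3M+18hL\le k/2.$$

Step 3 gives $\|P_Fz_\tau\|\le1$. There are at most $3mh$ tests of each age. With $N=\dim F\ge k/2$, it follows that

$$\sum_\tau e^{-N\theta_\tau^2/2}\le3mh\sum_{q\ge0}e^{-25hL(q+1)^2}<\frac14.$$

Take the next direction $v$ from Lemma 2.4. A score below $\theta_\tau$ increases by at most $\theta_\tau$, and the other scores do not change. This preserves $S_\tau\le2\theta_\tau$.

The coefficients for this time may not be known yet. However, for every $|\omega|\le1$ and real $b$,

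$$e^{\omega b}\le\omega b+2\cosh b-1.$$

Apply this with $b=\lambda\langle z_\tau,v\rangle$. The linear terms cancel by the third group of orthogonality conditions. Whatever the coefficients turn out to be, the total weight of the existing tests is multiplied by at most $e^{4\lambda^2/k}$. Over the whole epoch the factor is at most $e^{8h\lambda^2/k}\le e^L$.

A test of age $q$ starts with weight $e^{-2L(q+1)}$, either at the beginning of the epoch or when it is recorded. The total weight is therefore at most

$$e^L\cdot3mh\sum_{q\ge0}e^{-2L(q+1)}\le4mhe^{-L}\le2h.$$

This closes the induction.

Now take a test recorded in epoch $\beta$, and add its contributions from epochs $\beta,\beta+1,\dots$. We get

$$\langle z,y_j^l-y_t^l\rangle\le\sum_{q\ge0}a_{\beta+q}\cdot3\cdot2^qa_\beta\cdot\frac{2(q+1)}{100}=\frac{24}{100}\,a_\beta^2,$$

which proves (3.3).

STEP 5. *The limiting sets.*

Let $p=\lim p_t$ and $y^i=\lim y^i_t$. Let $D_i$ be the closed convex hull of $p$ and all points ever added to $Y_i$. These sets are compact and contain $p\in\mathbb B(0,R)$.

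Consider a call to set $i$. The point $p$, the point $x$ added at that call, and all points added to $Y_i$ later lie in the polyhedron $X'$ produced by the call. By Lemma 2.3, its answer minimizes $\varphi$ over $D_i$. Hence all answers are valid.

If $x$ was added to $Y_i$ at time $t$ in epoch $\beta$, then (3.2), (3.3) and the first half-space of Step 2 give

$$\langle y^i,x\rangle=\langle y_t^i,p_t\rangle+\langle y_t^i,x-p_t\rangle+\langle x,y^i-y_t^i\rangle\le-\frac{a_\beta^2}2.$$

Every answer is a convex combination of points added up to that moment. Since the first $n$ passes lie in epochs $\beta\le n/h$, inequality (3.1) follows. □

This leads to the main theorem. A single instance works for all $n$.

**Theorem 3.2.** *Suppose Assumption 2.2 holds, and let $m,h\ge1$ be integers with*

$$k\ge\max\{8M,\ 2\cdot10^6\,h\ln(mM)\}.$$

*Let a deterministic algorithm produce $x_n\in\mathcal H$ after $n$ successive $m$-passes. There are compact convex sets $C_i$ for which (1.1) has a solution in $\mathbb B(u,R)$, and valid answers to the calls, such that*

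$$\operatorname{res}(x_n)\ge\frac{\sigma R}{8h}\,e^{-12n/h}\qquad\text{for all }n\ge1.$$

*Proof.* By translation we may take $u=0$. After pass $n$, insert three passes that compute $P_{C_i}A_ix_n$ for all $i$. This is possible because $3\lfloor M/2\rfloor\ge M$. The new algorithm makes $mM$-passes, and $\ln(mM^2)\le2\ln(mM)$.

We look for sets $C_i=A_iD_i$ with $D_i\subseteq E$. A call $\varphi$ to $C_i$ then becomes the call $\varphi\circ A_i$ to $D_i$, so Lemma 3.1 applies.

Write $P_{C_i}A_ix_n=A_i\xi_i$, where $\xi_i$ is an answer from the first $4n$ passes. Write also $y^i=A_i^*e_i$ with $\|e_i\|\le R/\sigma$. Since $\sum y^i=0$,

$$0=\sum_{i=1}^M\big(\langle e_i,A_ix_n-A_i\xi_i\rangle+\langle y^i,\xi_i\rangle\big)\le\frac{MR}{\sigma}\operatorname{res}(x_n)-\frac{MR^2}{8h}\,16^{-4n/h}.$$

It remains to note that $16^4<e^{12}$. □

**Corollary 3.3.** *Consider convex feasibility in $\mathbb R^d$ with $2\le M\le d/8$ and $0<\varepsilon\le R/d^2$. A deterministic algorithm that guarantees $\operatorname{res}(x)\le\varepsilon$ needs, in the worst case,*

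(a) *at least $10^{-8}\,d\ln(R/\varepsilon)/\ln(mM)$ $m$-passes, if $d\ge2\cdot10^6\ln(mM)$;*

(b) *at least $c\,Md\ln(R/\varepsilon)/\ln M$ calls, if $d\ge d_0$.*

*Proof.* Take $h=\lfloor d/(2\cdot10^6\ln(mM))\rfloor$ in Theorem 3.2. Since $8h\le d$, the inequality $\operatorname{res}(x_n)\le\varepsilon$ forces

$$\frac{12n}h\ge\ln\frac R{d\varepsilon}\ge\frac12\ln\frac R\varepsilon.$$

This gives (a). For (b), group consecutive calls into passes of length $m=\lfloor M/2\rfloor$. □

The sets above depend on the answers already given, so randomized algorithms require a different construction. It nests independent copies of the following linear problem.

**Lemma 3.4.** *Fix an integer $q\ge1$. Let $k$ be even and sufficiently large in terms of $q$, let $\mu=k^{-7}$, and let $e\in\mathbb R^k$ be a unit vector. Let $\Pi,\Pi'$ be independent, uniformly distributed orthogonal projectors of ranks $k/2-q$ and $k/2$. Put*

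$$z=2\mu(\Pi+\Pi'+2\mu I)^{-1}e.$$

*Suppose a deterministic procedure knows $\Pi'$ and adaptively computes at most $k/8$ products $\Pi w$. Let $\Lambda$ be the span of these vectors $w$ and $\Pi w$. Then*

$$\mathbb P\{\operatorname{dist}(z,\Lambda)\le\sqrt\mu\}\le2k^{-q/2}.$$

*Proof.* We have $\|z\|\le1$ and $\langle(\Pi+\Pi')z,z\rangle\le2\mu$. The kernel of $\Pi+\Pi'$ is a uniformly distributed $q$-dimensional subspace, and $z$ and $e$ have the same projection onto it. This projection has density at most $(k/2\pi)^{q/2}$. Thus $\|z\|\ge1/k$ outside an event of probability at most $k^{-q/2}$.

If $\|z\|\ge1/k$ and $\|x-z\|\le\sqrt\mu$, then $\|x\|\ge1/(2k)$ and $\langle(\Pi+\Pi')x,x\rangle\le8\mu$. It therefore suffices to bound the probability of the event

$$\mathcal E=\{\text{some }x\in\Lambda\text{ satisfies }\langle(\Pi+\Pi')x,x\rangle<k^{-4}\|x\|^2\}.$$

The space $\Lambda$ is invariant under $\Pi$, and $\mathcal E$ is determined by $\Pi'$ and the answers.

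Let $\mathbb P_0$ be the law obtained by giving $\Pi$ rank $k/2+q$. Under $\mathbb P_0$, generate the two ranges by the columns of a $k\times(k+q)$ Gaussian matrix $G$. Then $\Pi+\Pi'\succeq GG^{T}/\|G\|^2$. Lemma 2.6 yields $\mathbb P_0(\mathcal E)\le(7/k)^{q+1}$.

We now compare the two laws of the answers. We may assume that each query $w$ is a unit vector orthogonal to all previous queries and answers. After $t$ queries, $\Pi$ is conditionally uniform on the remaining space of dimension $k-2t$, with rank reduced by $t$. The next answer is

$$\Pi w=\zeta w+\sqrt{\zeta(1-\zeta)}\,w',$$

where $w'$ is an independent uniform unit vector orthogonal to $w$ in that space.

Put $a=k/4-t/2$. The variable $\zeta$ has the beta law with parameters $(a-q/2,a+q/2)$ under $\mathbb P$, and with the parameters interchanged under $\mathbb P_0$. The conditional likelihood ratio is $((1-\zeta)/\zeta)^q$. Its second moment under $\mathbb P_0$ is

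$$\prod_{l=0}^{q-1}\frac{a+q/2+l}{a-3q/2+l}\le e^{16q^2/k},$$

because $a-3q/2\ge k/8$. The full likelihood ratio thus has second moment at most $e^{2q^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\mathcal E)\le e^{q^2}(7/k)^{(q+1)/2}\le k^{-q/2}$$

for large $k$. □

**Theorem 3.5.** *There are absolute constants $c,\gamma,d_0>0$ such that the following holds for $d\ge d_0$ and $0<\varepsilon\le Rd^{-\gamma}$. Suppose a randomized algorithm makes at most $n$ metric projections onto two closed convex sets in $\mathbb R^d$. Suppose that, whenever the sets meet in $\mathbb B(u,R)$, its output has residual at most $\varepsilon$ with probability at least $1/2$. Then*

$$n\ge c\,\frac{d\ln(R/\varepsilon)}{\ln d}.$$

*Proof.* Normalize $u=0$ and $R=1$. We work in $\mathbb R^k\times\mathbb R$, where $k\in\{d-1,d-2\}$ is even; an unused coordinate has no effect. Put $\mu=k^{-7}$ and $\delta=\mu^{\gamma_0}$. Fix a unit vector $e$, and write

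$$\psi_{H,K}^{p,r}(x)=r^2\psi_{H,K}((x-p)/r).$$

STEP 1. *The random instance.*

Start with $f_0=g_0=\frac12\|\cdot\|^2$, $p_0=0$ and $r_0=1/4$. Inductively, $f_j$ and $g_j$ are smooth and $\mu/2$-strongly convex, both have Hessian $I$ on $\mathbb B(p_j,2r_j)$, and their sum is minimized at $p_j$.

Draw a new independent pair $\Pi_j,\Pi_j'$ as in Lemma 3.4, with corresponding vector $z_j$. The constant $q$ will be fixed below. Put

$$H=\Pi_j+\mu I,\quad H'=\Pi_j'+\mu I,\quad\rho_j=\frac{\delta r_j}4,\quad b_j=2\mu\rho_j(H'-I)^{-1}e,$$

so that $\|b_j\|\le2\rho_j$. Define

$$\tilde f_j=f_j+\psi_{I,H}^{p_j,r_j},\qquad\tilde g_j=g_j+\psi_{I,H'}^{p_j+b_j,r_j}.$$

On $\mathbb B(p_j,2\rho_j)$ these functions have Hessians $H$ and $H'$. There the gradient of their sum is $(H+H')(x-p_j)-2\mu\rho_je$. The sum is therefore minimized at $p_{j+1}=p_j+\rho_jz_j$. With $s_j=\sqrt\mu\,\rho_j$ and $r_{j+1}=\delta s_j/2$, put

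$$f_{j+1}=\tilde f_j+\psi_{H,I}^{p_{j+1},s_j},\qquad g_{j+1}=\tilde g_j+\psi_{H',I}^{p_{j+1},s_j}.$$

Lemma 2.5 shows that the inductive properties persist. The balls $\mathcal B_j=\mathbb B(p_{j+1},s_j)$ are nested, and all modifications after $\tilde f_j,\tilde g_j$ are supported in $\mathcal B_j$.

There is an absolute integer $\gamma$, independent of $q$, such that $\mu s_{T-1}^2/16\ge k^{-\gamma T}$ for every $T\ge1$. Take

$$T=\left\lfloor\frac{\ln(1/\varepsilon)}{\gamma\ln k}\right\rfloor\ge1,\qquad q=8\gamma+2.$$

Write $f=f_T$ and $g=g_T$, and let $\ell$ be $\min(f+g)$ rounded up to a multiple of $\varepsilon$. The sets are

$$C_1=\{(x,t):t\ge f(x)\},\qquad C_2=\{(x,t):t\le\ell-g(x)\}.$$

Both functions equal $\frac12\|x\|^2$ outside $\mathbb B(0,1/2)$. By convexity, their absolute values and gradient norms are at most $1/2$ on that ball. Thus $(p_T,f(p_T))$ is a common point of norm at most $1$, and $\ell$ takes at most $3/\varepsilon$ values.

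STEP 2. *A successful run reaches the innermost ball.*

Append one call projecting the output onto $C_1$, with answer $(x,t)$. If the output has residual at most $\varepsilon$, some $(x',t')\in C_2$ lies within $2\varepsilon$ of $(x,t)$. Hence $f(x)+g(x')\le\min(f+g)+3\varepsilon$. Strong convexity and $\nabla f(p_T)=-\nabla g(p_T)$ give

$$\tfrac\mu4\|x-p_T\|^2\le3\varepsilon+\tfrac12\|x-x'\|\le4\varepsilon.$$

By the choice of $T$, we have $x\in\mathcal B_{T-1}$.

STEP 3. *Passing one ball takes order $k$ projections.*

Fix the random choices of the algorithm. Also fix a possible value of $\ell$, regardless of whether it is the correct one. Simulate the run with a depth counter, initially $j=0$.

At depth $j$, a *trial* computes the requested projection using $\tilde f_j,\tilde g_j$ in place of $f,g$. If its $\mathbb R^k$-component lies outside $\mathcal B_j$, return it. This is the true projection, because the sets agree near that point and local minimizers of convex problems are global. Otherwise increase $j$ and repeat the call. Stop the simulation at depth $T$.

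Condition on the projectors with indices below $j$. They determine $f_j,g_j,p_j$ and the run up to its arrival at depth $j$. Reveal $\Pi_j'$ and the single product $\Pi_j\nabla f_j(p_j)$. We claim that each trial then needs only one product with $\Pi_j$.

A trial on $C_2$ does not involve $\Pi_j$. We spend its product on $x-p_j$, where $x$ is the $\mathbb R^k$-component of the result.

For a trial on $C_1$ at a point $(w,t)$, first project onto the epigraph of $f_j$. If the $\mathbb R^k$-component lies outside $\mathbb B(p_j,r_j)$, this is the result. Otherwise the result lies over that ball, and we may replace $f_j$ by its quadratic Taylor polynomial at $p_j$. Let $V$ be spanned by $w-p_j$, $\nabla f_j(p_j)$ and their images under $\Pi_j$. The resulting projection problem is invariant under reflection across $p_j+V$. Its unique solution therefore lies over $p_j+V$, where the function is known. This proves the claim.

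If depth $j$ is left within $k/10$ trials, at most $k/8$ products have been used, and their space $\Lambda$ contains a point within $\sqrt\mu$ of $z_j$. By Lemma 3.4, the conditional probability of this is at most $\pi_0=2k^{-4\gamma-1}$.

STEP 4. *Counting.*

The simulation makes at most $n+1+T$ trials. Suppose that $n+1+T\le Tk/20$. To reach depth $T$, it must leave at least $T/2$ depths within $k/10$ trials each. For fixed $\ell$, this has probability at most $2^T\pi_0^{T/2}$.

Take a union bound over $\ell$ and use $1/\varepsilon\le k^{2\gamma T}$. By Step 2, the probability of success is at most

$$\frac3\varepsilon\,2^T\pi_0^{T/2}\le3\Big(\frac8k\Big)^{T/2}<\frac12.$$

Averaging over the random choices of the algorithm contradicts its guarantee. Hence $n+1+T>Tk/20$, which proves the theorem. □

For comparison, we recall the center of gravity method [15] in a form that respects the anchor.

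**Proposition 3.6.** *Let $T_1,\dots,T_M$ be nonexpansive mappings of $\mathbb R^d$ whose common fixed point set $\Gamma$ meets $\mathbb B(u,R)$. Let $0<\varepsilon\le R$. With $\lceil3d\ln(4R/\varepsilon)\rceil$ evaluations of each mapping, one can find $x$ such that*

$$\max_i\|x-T_ix\|\le\varepsilon,\qquad\|x-u\|\le\operatorname{dist}(u,\Gamma)+\varepsilon.$$

*Proof.* Start with the body $\mathbb B(u,2R)$, and let $x$ be the centroid of the current body. If $\|x-T_ix\|>\varepsilon$ for some $i$, put $g=x-T_ix$. Otherwise accept $x$ and put $g=x-u$, stopping if $g=0$. Retain the half-space $\{z:\langle g,z-x\rangle\le0\}$.

Each cut multiplies the volume by at most $1-1/e$, by Grünbaum's theorem [10]. Within the stated number of steps, some point $z\in\mathbb B(P_\Gamma u,\varepsilon/2)$ must be removed. A rejecting step cannot do this, since there $\langle g,x-P_\Gamma u\rangle\ge\frac12\|g\|^2$. So $z$ is removed at an accepted point $x$, and then $\|x-u\|\le\|z-u\|$. Return the accepted point nearest $u$. □

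**Remark 3.7.** Taking $T_i=P_{C_i}$ shows that Corollary 3.3(b) is sharp for every fixed $M$, and that the other bounds in the introduction are sharp up to their logarithmic denominators. We do not know whether these denominators are necessary. The nearly linear bound on passes is proved only for deterministic algorithms.

## 4. Applications

A *round* will mean at most $m$ simultaneous calls. Except in Section 4.3 and Corollary 4.3, we assume $d\ge d_0\ln(2m)$.

**4.1. Variational inequalities and fixed points.** In (1.2), let $C\subseteq\mathbb R^d$ be closed and convex, and let $B$ be $\nu$-inverse strongly monotone. The mappings

$$T_1=SP_C,\qquad T_2=P_C(I-\nu B)P_C$$

are nonexpansive. Their fixed point sets are $\operatorname{Fix}(S)$ and $\Omega(B;C)$; see [17, Lemma 3.1].

**Corollary 4.1.** *Let $\varepsilon\le R/d^2$, and consider all problems (1.2) with a solution in $\mathbb B(u,R)$. The deterministic complexity of achieving $\max_i\|x-T_ix\|\le\varepsilon$ is of order $d\ln(R/\varepsilon)$ evaluations of $S$, $B$ and $P_C$. With $m$ evaluations per round, at least $c\,d\ln(R/\varepsilon)/\ln(2m)$ rounds are necessary.*

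*Proof.* The upper bound is Proposition 3.6. For the lower bounds, take $C=\mathbb R^d$, $S=P_{C_1}$ and $B=(I-P_{C_2})/\nu$ in Corollary 3.3. □

**4.2. Convex minimization.** The next statement concerns the class studied by Nemirovski [14].

**Corollary 4.2.** *Let $\varepsilon\le d^{-6}$. Suppose a deterministic algorithm minimizes every differentiable convex function $f:[-1,1]^d\to[0,1]$ to accuracy $\varepsilon$, obtaining values and gradients at $m$ points per round. It needs at least $c\,d\ln(1/\varepsilon)/\ln(2m)$ rounds in the worst case.*

*Proof.* For two sets meeting in the unit ball, put

$$f(x)=\frac{\operatorname{dist}(x,C_1)^2+\operatorname{dist}(x,C_2)^2}{8d}.$$

This function belongs to the class and has minimum zero. Each round is simulated by two passes. If $f(x)\le\varepsilon$, then $\operatorname{res}(x)\le\sqrt{8d\varepsilon}\le\varepsilon^{1/3}\le d^{-2}$. Apply Corollary 3.3(a). □

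**Corollary 4.3.** *Let $d\ge d_0$, $2\le M\le d/8$ and $\varepsilon\le R/d^2$. Consider averages of $M$ convex $1$-Lipschitz functions on $\mathbb R^d$ with a minimizer in $\mathbb B(u,R)$. Deterministic minimization to accuracy $\varepsilon$ requires at least $c\,Md\ln(R/\varepsilon)/\ln M$ evaluations of individual values or proximal mappings, even with arbitrary step sizes.*

*Proof.* Take the functions $\operatorname{dist}(\cdot,C_i)$. Each evaluation is computed from one projection, so Corollary 3.3(b) applies. □

**4.3. Split feasibility.** Fix a bounded operator $A:\mathcal H\to\mathcal K$, and seek $x\in C$ with $Ax\in Q$.

**Corollary 4.4.** *Let $h\ge1$ be an integer and $\sigma>0$. Suppose the spectral subspace of $(A^*A)^{1/2}$ for $[\sigma,\infty)$ has dimension at least $k=\lceil2\cdot10^6h\ln(2m)\rceil$. For every deterministic algorithm making $m$-passes and producing points $x_n\in C$, there is an instance with a solution in $\mathbb B(u,R)$ such that*

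$$\operatorname{dist}(Ax_n,Q)\ge\frac{\sigma R}{4h}\,e^{-12n/h}\qquad(n\ge1).$$

*Proof.* Let $E$ be a $k$-dimensional subspace of that spectral subspace. Apply Theorem 3.2 with $A_1=\sigma I$, $C_1=\sigma C$, $A_2=A$ and $C_2=Q$. □

Take $h=n$. If $A$ is not compact, one value of $\sigma$ works for all $k$. The worst-case residual after $n$ passes is then at least of order $\sigma R/n$, for every finite $m$. The accelerated CQ iteration, obtained from [3], attains order $\|A\|R/n$.

If $A$ is compact with singular values $\sigma_j\ge j^{-s}$, where $s>0$, the lower bound is $c_sR\,n^{-1-s}(\ln2m)^{-s}$, with $c_s>0$ depending only on $s$.

**4.4. Convexly constrained linear equations.** The difficulty remains when there is only one unknown set, accessed by metric projections.

**Corollary 4.5.** *Define $A:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ by $A(x',x'')=x'-x''$, and let $\varepsilon\le d^{-2}$. Consider closed convex sets $C$ containing a solution of $Ax=0$ of norm at most $\sqrt2$. A deterministic algorithm that uses $m$ metric projections onto $C$ per round and guarantees*

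$$\operatorname{dist}(x,C)+\|Ax\|\le\varepsilon$$

*needs at least $c\,d\ln(1/\varepsilon)/\ln(2m)$ rounds in the worst case.*

*Proof.* Take $C=C_1\times C_2$. Each round is simulated by two passes, and $\operatorname{res}(x')\le\operatorname{dist}(x,C)+\|Ax\|$. Apply Corollary 3.3(a). □
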